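# RECURRING CORRECTIONS NEED NOT GO IN CIRCLES: HORIZON-FREE AGREEMENT THRESHOLDS FOR COUNTERFACTUAL REPLAY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

An action that wins most replays can still be the worse action. PAIN-PPO (Anonymous, 2026) keeps a correction when same-realization replay favors it and its direction recurs across realizations, at agreement levels of 60 to 70%. We ask whether any level below 100% certifies improvement in every MDP. The answer depends on how the replays share noise. With a shared uniform variable, no level does. With Gumbel-max noise, agreement above 7/8 guarantees that the median return does not fall and that corrections never form a cycle. This holds for every horizon and state space, however rarely the action matters. If only failures are replayed and the executed action fails with probability at most 5%, agreement of 69% already guarantees a strictly lower failure probability. With independent noise for each state–action pair, the two thresholds are exactly 3/4 and 52.5%. The Gumbel-max thresholds are strictly higher than these, although we only bracket them. All the guarantees follow from one correlation inequality for replays that have not merged, which we prove with optimal constants.

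## 1 INTRODUCTION

Counterfactual replay compares two actions on one realization of the environment's randomness, called a tape. One comparison may reflect hindsight alone, so PAIN-PPO (Anonymous, 2026) lets the tapes vote and retains a correction when enough of them agree. A vote ignores the size of each gain, and majority preferences can be cyclic. A learner could therefore accept a sequence of well-supported corrections and end where it began, or end with a policy that fails more often. PAIN-PPO's idealized recurrence calculation bounds the chance of misjudging the majority direction. We ask what the majority direction proves once it is known exactly.

Earlier work bears on this question in three ways (Appendix A). The theory of nontransitive dice shows that independent variables cannot beat one another around a cycle with probability above 3/4 (Usiskin, 1964; Trybuła, 1965), but replays are dependent by design. Studies of the Gumbel-max causal model (Oberst & Sontag, 2019) quantify how often two coupled draws coincide in a single step (Moulton & Jiang, 2018; Lorberbom et al., 2021). Partial identification bounds counterfactual transitions over a class of causal models (Lally et al., 2026), and leaves the coupling of transitions with disjoint supports unrestricted.

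Two features of replay put it beyond these results. First, tapes on which the two returns tie cast no vote. When action value is sparse, nearly every tape is a tie, and a useful bound must hold conditionally on an event of arbitrarily small probability. Second, shared noise adds dependence at every step, so a bound that loses a constant factor per step says nothing about long episodes.

We handle both features by charging the dependence created at each step to the variance of the *difference* between the two replays' values. Under Gumbel-max noise, two separated replays can share luck only by also risking different luck. The charge vanishes once the replays merge, and martingale orthogonality adds the charges over time without loss.

We first prove this inequality with its optimal constant (Theorem 1) and deduce a sharp limit on the variance that pairing can remove (Corollary 1). We then turn it into agreement thresholds that certify quantiles, exclude cycles, and certify failure probabilities (Theorem 2). Finally, explicit constructions separate three standard ways of sharing noise (Proposition 1).

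## 2 PROBLEM SETTING

### 2.1 MDP and Returns

We consider a finite MDP with horizon $H$ and transition kernels $P_t(\cdot\mid s,a)$. The return is a function of the terminal state. Running rewards are allowed if their sum so far is part of the state, and the noise below is then indexed by this enlarged state.

Fix a decision state and a deterministic Markov continuation policy. Let $J_a$ be the return obtained by taking action $a$ there and then following the continuation. A stochastic continuation is covered if its action draw is treated as a transition from $s$ to $(s,a)$. All probabilities are conditional on the decision state, and
$$\mathrm{VaR}_\alpha(J)=\min\{j:\Pr(J\le j)\ge\alpha\}.$$

### 2.2 Counterfactual Replay Interfaces

The MDP fixes the law of each $J_a$, and the replay interface fixes their joint law. We study three interfaces, each with independent noise across time.

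- **Gumbel-max.** The tape holds independent unit exponentials $E_{t,s'}$, one for each time and next state. From $(s,a)$ the next state minimizes $E_{t,s'}/P_t(s'\mid s,a)$. This is the model of Oberst & Sontag (2019).
- **State-keyed.** The tape holds an independent draw from $P_t(\cdot\mid s,a)$ for each $(t,s,a)$.
- **Shared uniform.** The tape holds one uniform variable per step, which is passed through the inverse distribution function of $P_t(\cdot\mid s,a)$.

Two replays *merge* when they occupy the same state at the same time after the intervention. They coincide from then on.

## 3 THE AGREEMENT GATE

A tape supports the correction $a\to b$ if $J_b>J_a$ and conflicts with it if $J_b<J_a$. The *conflict rate* is
$$\chi(a\to b)=\Pr(J_b<J_a\mid J_a\ne J_b),$$
and the *agreement* is $1-\chi$.

PAIN-PPO inspects only severe episodes. Fix a floor $\beta$ and call a return below it a *failure*. Support for $a\to b$ then comes from failures of $a$ that $b$ improves, and opposition comes from failures of $b$ that $a$ improves. If the two actions are executed equally often, or the counts are reweighted accordingly, the conflict rate becomes
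$$\chi_\beta(a\to b)=\Pr\big(J_b<J_a\;\big|\;J_a\ne J_b,\ \min(J_a,J_b)<\beta\big).$$
Whenever we use either rate, we assume its conditioning event has positive probability. These rates describe a two-action idealization of PAIN-PPO's gate, with exact replay and exact state matching.

## 4 THEORETICAL ANALYSIS

Throughout, $C=0$ for the state-keyed interface and $C=\tfrac12$ for Gumbel-max. Proofs are in Appendix B.

### 4.1 A Horizon-Free Correlation Inequality

**Theorem 1 (Unmerged replays).** *For every MDP, all actions $a\ne b$, and every function $\varphi:\mathbb R\to\mathbb R$,*
$$\mathbb E\big[\varphi(J_a)\varphi(J_b);\,J_a\ne J_b\big]\le \mathbb E\varphi(J_a)\,\mathbb E\varphi(J_b)+C\,\mathrm{Var}\big(\varphi(J_a)-\varphi(J_b)\big).\tag{1}$$
*The inequality also holds with $\{J_a\ne J_b\}$ replaced by the event that the replays never merge. Neither value of $C$ can be lowered.*

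When $\varphi(J_a)$ is centered, the product term vanishes and both sides involve only tapes that vote. This is why (1) remains informative when votes are rare.

**Corollary 1 (Limit of pairing).** *Under Gumbel-max replay, let $\mathcal M$ be the event that the replays merge. Then*
$$\mathrm{Var}(J_b-J_a)\ge\tfrac12\big(\mathrm{Var}\,J_a+\mathrm{Var}\,J_b\big)-\Pr(\mathcal M)\,\mathrm{Var}(J_a\mid\mathcal M).$$

For example, if two treatments can merge only in death, pairing at most halves the variance of independent simulation, at any horizon. The factor is sharp.

### 4.2 Certificates from Agreement

Define the increasing function
$$c_C(u)=\frac{u^2}{2(u+C)},\qquad 0<u\le1 .$$

**Theorem 2 (Agreement thresholds).** *Under either interface, the following hold in every MDP.*

*(a) If $0<\alpha<1$ and $\chi(a\to b)<c_C(\min\{\alpha,1-\alpha\})$, then $\mathrm{VaR}_\alpha(J_b)\ge\mathrm{VaR}_\alpha(J_a)$.*

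*(b) The corrections with $\chi<c_C(\tfrac12)$ at a decision state contain no cycle. This level is $1/4$ for state-keyed replay and $1/8$ for Gumbel-max replay.*

*(c) If $\Pr(J_a<\beta)\le\varepsilon<1$ and $\chi_\beta(a\to b)<c_C(1-\varepsilon)$, then $\Pr(J_b<\beta)<\Pr(J_a<\beta)$.*

The conclusions contain no error term, so no loss accumulates along a chain of corrections. Part (c) also composes across states.

**Corollary 2 (Simultaneous corrections).** *Change a deterministic policy at any set of states. If each change satisfies the hypotheses of (c) under the original continuation, the failure probability does not increase from any state.*

Part (c) gives a role to the rule of inspecting only failures. Under state-keyed replay, certifying the 5% quantile from all tapes requires agreement above 97.5%, whereas certifying a decrease of a 5% failure probability from failures alone requires 52.5%. Under Gumbel-max replay, $c_{1/2}(0.925)>0.3$, so the level 0.7 used by PAIN-PPO suffices whenever $\varepsilon\le0.075$.

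The thresholds also calibrate the support count. For a pair fixed in advance, a correction that violates the conclusion of (c) wins $n$ independent votes unanimously with probability at most $(1-c_C(1-\varepsilon))^n$. For Gumbel-max replay at $\varepsilon=0.05$, nine votes bring this below 4%.

### 4.3 A Separation Between Interfaces

**Proposition 1 (Lower bounds).**

*(i) Under both interfaces, each part of Theorem 2 fails if its threshold is replaced by any number above the corresponding value of $c_0$. The state-keyed thresholds are therefore exact.*

*(ii) Under Gumbel-max replay, there is a cycle whose conflict rates are all below $0.24$. For $0<\varepsilon<1$, part (c) fails at every threshold above $(1-\sqrt\varepsilon)/(2-\sqrt\varepsilon)$, which is smaller than $c_0(1-\varepsilon)$.*

*(iii) Under shared-uniform replay, no positive threshold works in (a), in (b), or in (c) with $\varepsilon>0$.*

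Table 1: **Critical agreement levels**, over all MDPs and horizons.

| Interface | No cycles | Failure probability falls ($\varepsilon=0.05$) |
|---|---|---|
| State-keyed | exactly 0.75 | exactly 0.525 |
| Gumbel-max | between 0.76 and 0.875 | between 0.562 and 0.689 |
| Shared uniform | no level below 1 | no level below 1 |

## 5 CONCLUSION

Whether recurrence certifies a correction depends on the replay interface. Gumbel-max and state-keyed replay admit thresholds that hold at every horizon, and inspecting only rare failures lowers them substantially. The constant in the underlying inequality is optimal, but the exact Gumbel-max thresholds remain open.

The guarantees require noise indexed by the whole state. They do not extend to noise shared coordinate by coordinate, or to a common physical shock such as a market tape, because these can reproduce the shared-uniform example. In particular, they do not validate the agreement levels in PAIN-PPO's corridor, maze, or execution experiments. For such tapes a certificate must use the sizes of the gains or further structure of the environment.

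## A RELATED WORK

**Nontransitive comparisons.** The closest result is the sharp 3/4 bound for cycles of independent variables (Usiskin, 1964; Trybuła, 1965; see Vuksanovic & Hildebrand, 2020). Comparing medians is a familiar route to that bound, and the two-valued dice of Appendix B.4 come from this literature. Theorem 2 extends the bound to dependent, merging trajectories with ties discarded. Proposition 1 shows that Gumbel-max replay exceeds it. Koch et al. (2026) study intransitivity of counterfactual preferences axiomatically.

**Gumbel-max couplings.** The joint law of two coupled draws is known in discrete choice theory (de Palma & Kilani, 2011; Delle Site & Salucci, 2015), and Lemma 2 rewrites it in a convenient form. Moulton & Jiang (2018) and Lorberbom et al. (2021) analyze the probability that the draws coincide. Theorem 1 controls the complementary event over a whole episode. Corvelo Benz et al. (2025) prove variance reduction for single-token responses and show that coupling can change win-rate rankings. Their noise is indexed by token, so our results do not cover their multi-token setting. Kim et al. (2026) give conditions under which counterfactual baselines reduce variance, while Corollary 1 limits how much Gumbel-max pairing can do.

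**Proof techniques.** Comparing interacting particles with independent ones is classical (Karlin & McGregor, 1959; Liggett, 1985, Ch. VIII), and the case $C=0$ of Theorem 1 is an easy inequality of that kind. Lemma 3 uses the standard Cauchy–Schwarz proof of a weighted Poincaré inequality (cf. Cacoullos, 1982).

## B PROOFS

### B.1 One Gumbel-Max Step

Let $p,q$ be distributions on $\{1,\dots,n\}$ and let $E_1,\dots,E_n$ be independent unit exponentials. Let $S=\min_iE_i/p_i$ and $T=\min_iE_i/q_i$ be attained at $X$ and $Y$. For a real function $m$, put $F=m(X)$ and $G=m(Y)$.

**Lemma 1 (One step).** $\ L:=\mathbb E[FG;\,X\ne Y]-\mathbb EF\,\mathbb EG\le\tfrac12\mathrm{Var}(F-G).$

Lemma 1 is the combination of Lemmas 3 and 4 below. The case $n=1$ is trivial. The minimizers are almost surely unique, so the law of $(X,Y)$ is continuous in $(p,q)$. We may therefore assume that $p,q$ are positive and that the ratios $\rho_i=q_i/p_i$ satisfy $\rho_1<\dots<\rho_n$.

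**Lemma 2 (Representation).** *There are a uniform variable $\Theta$ and a partition of $[0,1]$ into $n$ intervals, called atoms, and $n-1$ intervals between them, called gaps, with the following properties. On the $i$th atom, $X=Y=i$. Given $\Theta=\theta$ in a gap, $X$ and $Y$ are distinct and independent, $X$ has its law given $\Theta<\theta$, and $Y$ has its law given $\Theta>\theta$.*

*Proof.* On $\{X=Y=i\}$, which has positive probability, $S/T=\rho_i$. For $i\ne j$, the density of $(S,T)$ on $\{X=i,Y=j\}$ is
$$p_iq_j\exp\Big(-\sum_h\max(sp_h,tq_h)\Big)\,\mathbf 1\{\rho_i<s/t<\rho_j\}.$$
Thus, given $S/T=\lambda\notin\{\rho_1,\dots,\rho_n\}$, the variables $X,Y$ are independent with laws $p(\cdot\mid\rho<\lambda)$ and $q(\cdot\mid\rho>\lambda)$. Also
$$\Pr(X=i,\ S/T<\lambda)=p_i\mathbf 1\{\rho_i<\lambda\}\int_0^\infty e^{-s\sum_h\max(p_h,\,q_h/\lambda)}\,ds,$$
so $X$ has law $p(\cdot\mid\rho<\lambda)$ given $S/T<\lambda$ as well. The statement for $Y$ is symmetric. Take $\Theta$ to be the probability integral transform of $S/T$, randomized independently at its point masses. □

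**Notation.** Let $\kappa$ and $\tau$ be Lebesgue measure on the atoms and on the gaps, with total masses $k$ and $\gamma=1-k$. Put $\nu=\kappa+2\tau$, which has mass $1+\gamma$. As functions of $\theta$, define
$$l=\tau[0,\theta],\qquad r=\gamma-l,\qquad K=\kappa[0,\theta]=\theta-l,$$
$$A=\mathbb E[F\mid\Theta<\theta],\qquad B=\mathbb E[G\mid\Theta>\theta],\qquad D=A-B,\qquad y=\theta A+(1-\theta)B .$$
These functions are continuous and piecewise smooth on $[0,1]$. By Lemma 2, $A$ and $B$ are constant on each gap. The derivative $y'=\mathbb E[F-G\mid\Theta=\theta]$ equals $D$ on gaps and $0$ on atoms. Moreover $y(0)=\mathbb EG$ and $y(1)=\mathbb EF$. Finally, set
$$\mu=\tfrac12\big(y(0)+y(1)\big),\qquad N=\int(y-\mu)\,d\nu .$$

**Lemma 3 (Reduction to one linear functional).** $\ L\le\dfrac{2N^2}{k(1+\gamma)}$.

*Proof.* By Lemma 2, $\mathbb E[FG;X\ne Y]=\int AB\,d\tau$. Since $A=y+(1-\theta)D$ and $B=y-\theta D$,
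$$AB=y^2+(1-2\theta)yD-\theta(1-\theta)D^2 .$$
Integration by parts gives
$$\int(1-2\theta)yD\,d\tau=\int_0^1(1-2\theta)yy'\,d\theta=\int_0^1y^2\,d\theta-\tfrac12\big(y(0)^2+y(1)^2\big).$$
Hence
$$L=\int y^2\,d\nu-\int\theta(1-\theta)D^2\,d\tau-2\mu^2.\tag{2}$$

For $s<t$, Cauchy–Schwarz gives $(y(t)-y(s))^2\le\tau[s,t]\int_s^tD^2d\tau$. Therefore
$$(1+\gamma)\int y^2d\nu-\Big(\int y\,d\nu\Big)^2=\iint_{s<t}\big(y(t)-y(s)\big)^2d\nu\,d\nu\le\int D^2\,\Sigma\,d\tau,$$
where $\Sigma(\theta)=\iint_{s<\theta<t}\tau[s,t]\,d\nu(s)\,d\nu(t)$. We have $\int_0^\theta\tau[s,\theta]\,d\nu(s)\le l^2+lK=l\theta$, and symmetrically $\int_\theta^1\tau[\theta,t]\,d\nu(t)\le r(1-\theta)$. Using $lr\le\theta(1-\theta)$,
$$\Sigma\le(1-\theta+r)\,l\theta+(\theta+l)\,r(1-\theta)=\gamma\theta(1-\theta)+lr\le(1+\gamma)\theta(1-\theta).$$
Substituting in (2), with $\int y\,d\nu=(1+\gamma)\mu+N$, yields
$$L\le\frac{((1+\gamma)\mu+N)^2}{1+\gamma}-2\mu^2=-k\mu^2+2\mu N+\frac{N^2}{1+\gamma}\le\frac{N^2}{k}+\frac{N^2}{1+\gamma}.$$
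The claim follows from $k+(1+\gamma)=2$. □

**Lemma 4 (Variance controls the functional).** $\ N^2\le\tfrac14k(1+\gamma)\,\mathrm{Var}(F-G)$.

*Proof.* We split the variance and $N$ into four parts each and compare them term by term.

*Splitting the variance.* Let $\bar D=\gamma^{-1}\int D\,d\tau$ and $V_D=\int(D-\bar D)^2d\tau$. Let $V_F=\int\mathrm{Var}(F\mid\Theta=\theta)\,d\tau$, and define $V_G$ likewise. Conditioning on $\Theta$ gives
$$\mathrm{Var}(F-G)=V_F+V_G+V_D+k\gamma\bar D^2.\tag{3}$$

*Splitting $N$.* Since $y(t)-\mu=\frac12\big(\int_0^tD\,d\tau-\int_t^1D\,d\tau\big)$, we have
$$N=\int Dw\,d\tau,\qquad w=\tfrac12(1+\gamma)-2l-K .$$
Let $\bar d$ and $\sigma^2$ be the mean and variance of $d=l-r$ under $\kappa/k$. Because $\int K\,d\tau=\int r\,d\kappa$, the mean of $w$ under $\tau/\gamma$ is $\bar w=k\bar d/(2\gamma)$. Put $\Omega(\theta)=\int_0^\theta(w-\bar w)\,d\tau$, which vanishes at both endpoints. Then
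$$\int D(w-\bar w)\,d\tau=\int(D-\bar D)(w-\bar w)\,d\tau=\int\Omega\,(B'-A')\,d\kappa .$$
Weighting the last two expressions by $k$ and $\gamma$ gives
$$N=-\gamma\!\int\!\Omega A'd\kappa+\gamma\!\int\!\Omega B'd\kappa+k\!\int\!(D-\bar D)(w-\bar w)\,d\tau+\tfrac12k\bar d\bar D .\tag{4}$$

*The last two terms.* Under $\tau/\gamma$, the variable $l$ is uniform on $[0,\gamma]$ and $K$ lies in $[0,k]$. The standard deviation of $w$ is thus at most $\gamma/\sqrt3+k/2\le1/\sqrt3$. The square of the third term is at most $(k^2\gamma/3)V_D$. The square of the fourth equals $\frac{k\bar d^2}{4\gamma}\cdot k\gamma\bar D^2$.

*The first two terms.* When $l,r>0$, the value $\Omega(\theta)$ is $lr/\gamma$ times the $\tau$-average of $w$ to the left of $\theta$ minus its $\tau$-average to the right. To this difference $-2l$ contributes $\gamma$, and $-K$ contributes a number in $[0,k]$. Since $\Omega=0$ when $lr=0$,
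$$0\le\gamma\,\Omega\le lr.\tag{5}$$
Let $v(\theta)=\mathrm{Var}(F\mid\Theta<\theta)$, so that $V_F=\int v\,d\tau$ by Lemma 2. The derivative $(\theta v)'=\mathbb E[(F-A)^2\mid\Theta=\theta]$ equals $\theta^2A'^2$ on atoms and $v$ on gaps. The function $\theta v\,r/(1-r)$ vanishes at both endpoints. Integrating its derivative and using $\theta\le1-r$ gives
$$\int\frac{r\,\theta^2A'^2}{1-r}\,d\kappa=\int v\Big(\frac{\theta}{(1-r)^2}-\frac r{1-r}\Big)d\tau\le V_F .$$
By (5) and Cauchy–Schwarz, the square of the first term of (4) is at most $RV_F$, where
$$R=\int\frac{l^2r(1-r)}{\theta^2}\,d\kappa .$$

To bound $R$, differentiate $lrK(k-K)/\theta$, which also vanishes at both endpoints. On atoms its derivative is $l^2r(1-r)/\theta^2-lr$. On gaps it is $K(k-K)(rK/\theta^2-l/\theta)\ge-K(k-K)$. Hence
$$R\le\int lr\,d\kappa+\int K(k-K)\,d\tau .$$
The first integral equals $\frac k4(\gamma^2-\bar d^2-\sigma^2)$. The second equals
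$$\iint_{s<t}\big(l(t)-l(s)\big)\,d\kappa\,d\kappa=\tfrac{k^2}4\,\mathbb E|d_1-d_2|\le\tfrac{k^2}{4}\sqrt2\,\sigma,$$
where $d_1,d_2$ are independent copies of $d$ under $\kappa/k$. As $\sqrt2k\sigma-\sigma^2\le k^2/2$,
$$R\le R_*:=\tfrac k4\big(\gamma^2-\bar d^2+\tfrac12k^2\big).$$
By the symmetry $\theta\mapsto1-\theta$, the square of the second term of (4) is at most $R_*V_G$.

*Summing.* Cauchy–Schwarz applied to (3) and (4) gives $N^2\le\Gamma\,\mathrm{Var}(F-G)$, where
$$\Gamma=2R_*+\frac{k^2\gamma}3+\frac{k\bar d^2}{4\gamma}=\frac k2\Big[\gamma^2+\frac{k^2}2+\frac{2k\gamma}3+\frac{\bar d^2(1-2\gamma)}{2\gamma}\Big].$$
Since $1-2\gamma\le k$ and $\bar d^2\le\gamma^2$, the last term in the bracket is at most $k\gamma/2$. The bracket is therefore at most
$$\gamma^2+\tfrac32k\gamma+\tfrac12k^2=(\gamma+k)(\gamma+\tfrac12k)=\tfrac12(1+\gamma).\qquad\square$$

### B.2 Proof of the Horizon-Free Inequality

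*Proof of Theorem 1.* Count time from the intervention. Let $X_t,Y_t$ be the state–action pairs of the two replays, or their terminal states at time $H$. Let $x_t,y_t$ be the conditional expectations of $\varphi(J_a),\varphi(J_b)$ given the noise $\mathcal F_t$ drawn before time $t$. Both are martingales. By the Markov property, $x_t=h_t(X_t)$ and $y_t=h_t(Y_t)$ for a single function $h_t$.

Put $Z_t=x_ty_t\mathbf 1\{X_t\ne Y_t\}$. We claim that
$$\mathbb E[Z_{t+1}\mid\mathcal F_t]\le Z_t+C\,\mathrm{Var}(x_{t+1}-y_{t+1}\mid\mathcal F_t).\tag{6}$$
If $X_t=Y_t$, both sides vanish. Otherwise, under Gumbel-max replay, (6) is Lemma 1 with $m=h_{t+1}$. Under state-keyed replay the two successors are conditionally independent, so the left side equals $x_ty_t-\mathbb E[x_{t+1}^2;X_{t+1}=Y_{t+1}\mid\mathcal F_t]\le Z_t$.

Take expectations in (6) and sum over $t$. By orthogonality of martingale increments, the variance terms sum to $\mathrm{Var}(x_H-y_H)$. This proves the version for unmerged replays. Removing the unmerged tapes with $J_a=J_b$ removes nonnegative terms from the left side, which proves (1).

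For optimality of $C=0$, take two nonconstant one-step returns with disjoint supports and let $\varphi$ be the identity. For $C=\frac12$, let each action reach a common state of return $0$ with probability $\delta$. Otherwise let $a$ return $1$ and $b$ return $2$. Take $\varphi(j)=\mathbf 1\{j>0\}$. Both replays reach the common state with probability $\delta/(2-\delta)$, so
$$L=\frac{\delta(1-\delta)^2}{2-\delta},\qquad\mathrm{Var}(F-G)=\frac{2\delta(1-\delta)}{2-\delta}.$$
The ratio tends to $\frac12$ as $\delta\to0$. □

*Proof of Corollary 1.* Apply the unmerged version with $\varphi(j)=j-\mathbb E[J_a\mid\mathcal M]$, taking conditional quantities to be zero if $\Pr(\mathcal M)=0$. This gives
$$\mathrm{Cov}(J_a,J_b)\le\Pr(\mathcal M)\mathrm{Var}(J_a\mid\mathcal M)+\tfrac12\mathrm{Var}(J_b-J_a).$$
Substitute into $\mathrm{Var}(J_b-J_a)=\mathrm{Var}\,J_a+\mathrm{Var}\,J_b-2\,\mathrm{Cov}(J_a,J_b)$. The preceding example, with both nonzero returns set to $1$, shows sharpness. □

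### B.3 Proof of the Certificates

*Proof of Theorem 2.* Only the order of returns matters, so take them to be integers. Let $\xi$ be uniform on $(0,1)$ and independent of the tape. For a real level $z$, put $I_a=\mathbf 1\{J_a-\xi\le z\}$, and likewise $I_b$. Suppose that
$$\Pr(I_b=1)\ge\Pr(I_a=1)=\alpha.\tag{7}$$
Let $W_i=\Pr(J_a\ne J_b,\ I_a=I_b=i)$ and $Q=\Pr(I_a\ne I_b)$.

Apply (1) with $\varphi(j)=\Pr(j-\xi\le z)-\alpha$, for which $\mathbb E\varphi(J_a)=0$. On a tape with $J_a\ne J_b$, at most one of $I_a,I_b$ depends on $\xi$. The left side of (1) therefore equals $\mathbb E[(I_a-\alpha)(I_b-\alpha);J_a\ne J_b]$. By Jensen's inequality, the variance on the right is at most $Q$. Hence
$$(1-\alpha)^2W_1+\alpha^2W_0\le\big(\alpha(1-\alpha)+C\big)Q.\tag{8}$$
By (7), the event $\{I_a=0,I_b=1\}$ has probability at least $Q/2$, and on it $J_b<J_a$.

(a) Let $z_\alpha(a)$ be the least $z$ with $\Pr(J_a-\xi\le z)=\alpha$. Its ceiling is $\mathrm{VaR}_\alpha(J_a)$. If $z_\alpha(b)\le z_\alpha(a)$, then (7) holds at $z=z_\alpha(a)$. With $u=\min\{\alpha,1-\alpha\}$, inequality (8) gives
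$$\Pr(J_a\ne J_b)=W_0+W_1+Q\le\frac{u+C}{u^2}\,Q,$$
so $\chi\ge c_C(u)$. The hypothesis thus forces $z_\alpha(b)>z_\alpha(a)$, and taking ceilings proves (a).

(b) By the same argument, $z_{1/2}$ increases strictly along each such correction.

(c) Choose an integer $z$ for which $I_a,I_b$ are the failure indicators. If the conclusion fails, (7) holds with some $\alpha\le\varepsilon$. The voting tapes have probability $W_1+Q$, which by (8) is at most $(u+C)Q/u^2$ for $u=1-\alpha$. Hence $\chi_\beta\ge c_C(1-\alpha)\ge c_C(1-\varepsilon)$, a contradiction. □

*Proof of Corollary 2.* Let $f$ be the failure probability of the original policy, as a function of time and state. By (c), the expected next value of $f$ under the new policy is everywhere at most its current value. Backward induction completes the proof. □

### B.4 Proof of the Separation

*Proof of Proposition 1.*

*Part (i), quantiles and failures.* Fix $\alpha\in(0,1)$, a small $\delta$, and the floor $\beta=5$. Each action reaches a private terminal state with probability $\delta$. Action $b$ also goes directly to return $0$ with probability $\delta^2$. All remaining mass goes to one common state, which then yields $0$ or $10$. Choose its probabilities so that $\Pr(J_a<5)=\alpha-\delta^3$. Then $\Pr(J_b<5)>\alpha$ for small $\delta$, so $\mathrm{VaR}_\alpha$ falls and the failure probability rises.

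Under either interface, each of the two events in which exactly one replay is private has probability $\delta+O(\delta^2)$. All other voting tapes have total probability $O(\delta^2)$. If the private returns of $a,b$ are $9,11$, then $\chi\to\alpha/2$. If they are $-1,1$, then both $\chi$ and $\chi_\beta$ tend to $(1-\alpha)/2$. These are the values of $c_0$ in (a), and in (c) with $\varepsilon=\alpha>0$.

*Part (i), cycles, and part (iii).* For $0\le i\le n$, let action $i$ return $i$ with probability $i/n$ and $n+1+i$ otherwise, in one step. The correction $n\to0$ never conflicts. The supports are disjoint, so the returns are independent under state-keyed and Gumbel-max replay. There
$$\chi(i\to i+1)=\frac{(n-i)(i+1)}{n^2}\le\frac{(n+1)^2}{4n^2}\longrightarrow\frac14 .$$
Under shared-uniform replay, with states listed by return, $\chi(i\to i+1)=1/n$. Every quantile falls at some step of this cycle. With $\beta=n+\frac12$, the step from $i=\lfloor\varepsilon n\rfloor$ raises the failure probability while $\chi_\beta=1/(i+1)\to0$.

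*Part (ii).* Consider an action that stays in a private state, except that at each of $H$ steps it moves to a common absorbing state with probability $\delta=1-u^{1/H}$. It ends in its private state with probability $u$. Two such replays, with parameters $u,u'$ and both still private, leave together at a given step with probability $\delta\delta'/(\delta+\delta'-\delta\delta')$. As $H\to\infty$, the probability that both end private tends to
$$\omega(u,u')=uu'\exp\Big(\frac{\ln u\,\ln u'}{-\ln u-\ln u'}\Big),\qquad\omega(1,1)=1 .$$
This function is continuous on $(0,1]^2$, and $\omega(u,u)=u^{3/2}$. Suppose the second private return exceeds the first and the common return exceeds both. The limiting conflict rate is $(u'-\omega)/(u+u'-\omega)$. At $u'=u$ it equals
$$g(u)=\frac{1-\sqrt u}{2-\sqrt u},$$
which decreases in $u$. Taking $u=\varepsilon$, $u'$ slightly larger, and the floor just below the common return proves the claim about (c). Also $g(\varepsilon)<(1-\varepsilon)/2$, because $(1+\sqrt\varepsilon)(2-\sqrt\varepsilon)>2$.

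For the cycle, take a fine grid $0.48=u_1<\dots<u_n=1$ and two families of such actions.

- Action $a_i$ ends private with probability $u_i$ and then returns $i$. Otherwise it is absorbed at a common state of return $2n+1$.
- Action $b_i$ ends private with probability $u_{n+1-i}$ and then returns $n+i$. Otherwise it is absorbed at a second common state of return $0$.

For a fine enough grid and large $H$, every step $a_i\to a_{i+1}$ has conflict rate at most $g(0.48)+o(1)<0.24$. Reversing the order of returns shows the same for every step $b_i\to b_{i+1}$. The step $a_n\to b_1$ never conflicts. The two families use disjoint states and are therefore independent, so $\chi(b_n\to a_1)=0.48^2<0.24$. These steps form a cycle. □
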